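# The Price of Instance Optimality for Best Arm Identification under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence best arm identification when all $K$ arms are sampled in every round. We ask how close a single stopping rule can come, on every instance, to the best $\delta$-PAC rule for that instance, and we determine this competitive ratio up to universal constants. Write $L=\log(1/\delta)$, and set aside an iterated logarithm of the gap that is already needed for two arms. The optimal ratio is $\Theta(1+\sqrt{\log K/L})$ for arbitrarily dependent rewards in $[0,1]$, and $\Theta(1+\log\log\log K/L)$ for independent ones. For independent Bernoulli arms it tends to $1$ as $\delta\to0$, uniformly in $K$, and we identify the optimal round complexity with its leading constant. Our main tool is a lower bound valid on every instance, derived from a finite de Finetti inequality with quadratic rate and no dependence on the alphabet.**

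## I. Introduction

In best arm identification (BAI) with fixed confidence, a learner must name the arm of highest mean with mistake probability at most $\delta$. Change-of-measure lower bounds [1] can be matched as $\delta\to0$ on a fixed instance [2]. Gupta, Gadhia, Kalyanakrishnan and Karamchandani [3] established this for Bernoulli arms under *uniform sampling*, where each round reveals a reward from every arm. Their complexity involves only the top two means, although their experiments show that the other arms matter. They ask for a lower bound that reflects $K$, and for extensions to other reward distributions.

The strongest possible lower bound for an instance is the round complexity of the best $\delta$-PAC rule for that instance. The underlying question is whether one rule can attain this benchmark everywhere. For adaptive sampling of independent Gaussian arms, Chen and Li [4] conjectured a positive answer, with the benchmark averaged over relabellings. Their conjecture allows a constant factor and the two-armed iterated logarithm of Farrell [5]. It was recently proved [6], [7].

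Uniform sampling raises a further issue. Rewards drawn in the same round are often dependent, as when models are scored on a common test item or simulations share random numbers. Saad et al. [8] exploit such dependence. Like the rules of [3], theirs take a union bound over arms, which leaves a factor of order $1+\log K/L$ against change-of-measure lower bounds.

### A. Our Contribution

We determine the optimal competitive ratio under uniform sampling. On instances with gap at least $\Delta$, and with $\gamma=\log\log(16/\Delta)$, it is as follows (Corollary 9).

| Rewards | Optimal competitive ratio |
|---|---|
| Dependent, in $[0,1]$ or in $\{0,1\}$ | $\Theta\big(1+\gamma/L+\sqrt{\log K/L}\big)$ |
| Independent, in $[0,1]$ | $\Theta\big(1+\gamma/L+\log\log\log(16K)/L\big)$ |
| Independent Bernoulli | $1+O\big(L^{-1/2}+\gamma/L\big)$ |

Thus almost instance optimality in the sense of [4] fails for dependent arms. However, the loss is only the square root of what the union bound suggests. The last row comes with a formula for the optimal round complexity that involves every arm, answering the question in [3].

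The main step is to show that no rule, even one designed for the instance, can be much faster than a generic likelihood ratio test (Section III). The closest results concern testing and verification. The birthday argument of Gollakota et al. [9] turns a failure of uniform convergence at $m$ samples into a lower bound of order $\sqrt m$. Bounds of order $\sqrt d/\varepsilon^2$, for VC dimension $d$, are known for a worst-case distribution [10], [11]. Our bound holds for every distribution and is linear in $m$, which a competitive guarantee requires.

Section IV gives two stopping rules. Both are assembled from known tests, and what is new is their optimality. Section V gives the matching hard instances.

## II. Problem Statement

An instance is a law $P$ on $[0,1]^K$, $K\ge2$, with a unique arm of highest mean. In round $i$ the learner observes $X_i\sim P$, independently of earlier rounds. Unless stated otherwise, our analysis indexes the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gap is $\Delta(P)=\mu_1-\mu_2$. We consider four models:

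- $\mathcal D$, all instances;
- $\mathcal D_{01}$, those supported on $\{0,1\}^K$;
- $\mathcal I$, those with independent arms;
- $\mathcal B$, those with independent Bernoulli arms and means in $(0,1)$.

A rule, possibly randomised, stops at a round $N\ge1$ and returns an arm $\hat a$. It is $\delta$-PAC on a model $\mathcal C$ if, on each $P\in\mathcal C$, it stops almost surely and errs with probability at most $\delta$. With infima over such rules, define

$$\mathrm{OPT}_{\mathcal C}(P,\delta)=\inf\mathbb E_P[N],\qquad R_{\mathcal C}(K,\delta,\Delta)=\inf\ \sup_{P\in\mathcal C:\ \Delta(P)\ge\Delta}\frac{\mathbb E_P[N]}{\mathrm{OPT}_{\mathcal C}(P,\delta)}.$$

We assume $\delta\le0.01$ throughout.

### A. Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We put

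$$L=\log(1/\delta),\qquad\gamma(\Delta)=\log\log(16/\Delta),\qquad\gamma_K=\log\log\log(16K).$$

As in [3], $d(x,y)$ is the Bernoulli relative entropy and $D^*(x,y)=d(x,\frac{x+y}2)+d(y,\frac{x+y}2)$. We write $\hat P_m$ for the empirical law of $m$ rounds and $\hat\mu_a$ for an empirical mean. For a law $Q$ on $[0,1]^K$, let

$$G_{b,a}(Q)=\sup_{\lambda\in[0,1]}\mathbb E_{x\sim Q}\log\big(1+\lambda(x_b-x_a)\big),\qquad\Gamma_m=m\min_{a\ne1}G_{1,a}(\hat P_m).$$

By the duality of Honda and Takemura [12], $\Gamma_m$ is the generalised likelihood ratio statistic for the claim that arm 1 is best.

## III. Lower Bounds on the Round Complexity

Fix a $\delta$-PAC rule on $\mathcal C$ and an integer $n\ge0$. Let $\varphi$ be the probability, given $X_1,\dots,X_n$, that the rule stops by round $n$ and returns arm 1. Then

$$\mathbb E_P[N]\ge(n+1)\big(0.99-\mathbb E_{P^n}\varphi\big).\tag{1}$$

Call $Q$ an *alternative* if it has the form prescribed by $\mathcal C$, with ties allowed, and some other arm has mean at least that of arm 1. Such a law is a total variation limit of instances in $\mathcal C$ whose best arm is not 1. Hence $\mathbb E_{Q^n}\varphi\le\delta$. The Donsker–Varadhan inequality, applied to $L\varphi/2$, gives for any law $W$ of $n$ rounds

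$$\mathbb E_W\varphi\le\frac2L\Big(\mathrm{KL}(W\|Q^n)+\sqrt\delta\Big)\le\frac2L\mathrm{KL}(W\|Q^n)+0.044.\tag{2}$$

The usual argument takes $W=P^n$ and a single $Q$. We instead build a random alternative from the samples on which $\Gamma_m$ is small.

**Theorem 1 (Lower Bound for Dependent Arms):** Let $\mathcal C\in\{\mathcal D,\mathcal D_{01}\}$, $P\in\mathcal C$ and $\ell\ge1$. If $\mathbb P(\Gamma_m\le\ell)\ge1/4$, then

$$\mathrm{OPT}_{\mathcal C}(P,\delta)\ge\frac{c\,m}{1+\ell/L+\sqrt{\log K/L}}.$$

The idea is to condition on the identity $J$ of an arm that looks competitive after $m$ rounds. This moves the law of one round close to an alternative, but it makes the rounds dependent. The next lemma controls that dependence.

**Lemma 2 (Finite de Finetti Inequality):** Let $X_1,\dots,X_m$ be i.i.d., and let $J$ be a finitely valued symmetric function of them with entropy $H(J)$. For every $1\le n\le m/2$ there is $0\le k\le m/2-n$ with the following property. Given $(J,X_{1:k})$, let $W$ be the conditional law of $X_{k+1:k+n}$ and $Q$ that of $X_{k+1}$. Then

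$$\mathbb E\,\mathrm{KL}(W\|Q^n)\le8\,(n/m)^2H(J).$$

The rate $(n/m)^2$ is the source of the square root in Theorem 1. Stam [13] obtained this rate with the alphabet size in place of $H(J)$, which is too large here. Conditioning on a prefix is the pinning method [14], [15], applied to de Finetti theorems in [16]. Lemma 2 and Theorem 1 are proved in Appendices A and B.

When the arms are independent, the dependence on $K$ disappears.

**Theorem 3 (Lower Bound for Independent Arms):** Let $P\in\mathcal I$ and $\ell\ge1$. If $\mathbb P(\Gamma_m\le\ell)\ge1/4$, then

$$\mathrm{OPT}_{\mathcal I}(P,\delta)\ge\frac{c\,m}{1+\ell/L}.$$

For $P\in\mathcal B$ we obtain the leading constant. Define the *effective runner-up* $u^*\in[\mu_2,\mu_1)$ and the time $T^*$ by

$$\sum_{a=2}^K\delta^{\,d(u^*,\mu_a)/D^*(\mu_1,u^*)}=1,\qquad T^*=\frac{L}{D^*(\mu_1,u^*)}.\tag{3}$$

On this interval the sum decreases continuously and strictly, from at least $1$ towards $0$. So $u^*$ exists and is unique.

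**Theorem 4 (Lower Bound for Bernoulli Arms):** Every $P\in\mathcal B$ satisfies

$$\mathrm{OPT}_{\mathcal B}(P,\delta)\ge\big(1-C/\sqrt L\big)T^*.$$

This is the bound of [3] with $\mu_2$ replaced by $u^*$. To see its content, take $\mu_2=\dots=\mu_K$ and expand (3). For fixed $\mu_1,\mu_2$ and $\log K=o(L)$, the excess of $T^*$ over $L/D^*(\mu_1,\mu_2)$ is of order $\sqrt{L\log(K-1)}$. As $\mu_1,\mu_2\to p\in(0,1)$,

$$T^*\sim\frac{p(1-p)}{(\mu_1-\mu_2)^2}\Big(2\sqrt L+\sqrt{2\log(K-1)}\Big)^2.$$

Square-root terms caused by ties are known for a fixed finite set of simple hypotheses [17]. Theorems 3 and 4 are proved in Appendices C and D, using truncated mixtures in the manner of [18].

## IV. δ-PAC Stopping Rules for Uniform Sampling

### A. A Sample Splitting Rule for Bounded Rewards

The rule **U-SPLIT** runs in epochs $r=1,2,\dots$, each with two fresh blocks of $2^r$ rounds. Let $b$ be an empirically best arm in the first block, and let $\hat P$ be the empirical law of the second.

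> Stop and return $b$ iff $\ 2^r\min_{a\ne b}G_{b,a}(\hat P)>\ell_r:=2\log\dfrac{r(r+1)^2}{\delta}$.

This is an intersection-union test [19] made of betting tests [20]. Its threshold does not involve $K$.

### B. A Top-Two Rule for Bernoulli Rewards

Let $A\ge B$ be the two largest success counts after $n$ rounds. The two-sided $p$-value of Fisher's exact test for this pair is

$$p_n=2\sum_{j\ge A}\binom nj\binom n{A+B-j}\Big/\binom{2n}{A+B}.$$

We use the following result of Hung and Fithian [21, Theorem 1 and Example 1], which extends work of Gutmann and Maymin [22]. They randomise at the threshold, and omitting this only lowers the rejection probability.

**Proposition 5 (Rank Verification [21]):** For $P\in\mathcal B$, fixed $n$ and $\alpha\in(0,1)$, the probability that $p_n\le\alpha$ while the empirical leader is not the best arm is at most $\alpha$.

The rule **U-FET** looks at the data at rounds $n_1=1$ and $n_{k+1}=\lceil(1+1/L)n_k\rceil$.

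> Stop at round $n_k$ and return the leader iff $\ p_{n_k}\le\dfrac{\delta}{k(k+1)}$.

### C. Optimality of the Stopping Rules

Neither rule needs to know the gap. In the next two theorems, $\gamma=\gamma(\Delta(P))$.

**Theorem 6 (Upper Bound for U-SPLIT):** U-SPLIT is $\delta$-PAC on $\mathcal D$. For $\mathcal C\in\{\mathcal D,\mathcal D_{01}\}$ and $P\in\mathcal C$,

$$\mathbb E_P[N]\le C\Big(1+\frac\gamma L+\sqrt{\frac{\log K}L}\Big)\mathrm{OPT}_{\mathcal C}(P,\delta).$$

For $P\in\mathcal I$,

$$\mathbb E_P[N]\le C\Big(1+\frac{\gamma+\gamma_K}L\Big)\mathrm{OPT}_{\mathcal I}(P,\delta).$$

**Theorem 7 (Upper Bound for U-FET):** U-FET is $\delta$-PAC on $\mathcal B$, and on every $P\in\mathcal B$,

$$\mathbb E_P[N]\le\big(1+C/\sqrt L+C\gamma/L\big)T^*.$$

The proofs are in Appendices E and F.

## V. Hard Instances

The terms in Theorem 6 are all necessary, as we prove in Appendix G.

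**Theorem 8 (Limits of Adaptation):** Let $\Delta\le1/4$.

(a) $R_{\mathcal C}\ge c\sqrt{\log K/L}$ for $\mathcal C\in\{\mathcal D,\mathcal D_{01}\}$.

(b) $R_{\mathcal C}\ge c\,\gamma(\Delta)/L$ for all four models.

(c) $R_{\mathcal I}\ge c\,\gamma_K/L$.

Since $R_{\mathcal C}\ge1$ by definition, Theorems 4 and 6–8 give our main result.

**Corollary 9 (Optimal Competitive Ratio):** For all $K\ge2$, $\delta\le0.01$ and $\Delta\le1/4$,

$$R_{\mathcal D}\asymp R_{\mathcal D_{01}}\asymp1+\frac{\gamma(\Delta)}L+\sqrt{\frac{\log K}L},\qquad R_{\mathcal I}\asymp1+\frac{\gamma(\Delta)+\gamma_K}L.$$

For $\delta$ below a universal constant,

$$\max\{1,c\,\gamma(\Delta)/L\}\le R_{\mathcal B}\le1+C/\sqrt L+C\gamma(\Delta)/L.$$

The instances in Theorem 8(a) have constant gap, so no additive term depending on the gap can repair the failure. For $\mathcal D$, it also persists when the benchmark is averaged over relabellings (Remark 14). Moreover, with dependent arms, insisting on an empirically best answer can itself cost a factor $\sqrt{\log K/L}$ (Remark 15).

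## VI. Conclusion

We have determined how much a stopping rule must lose under uniform sampling by not knowing the instance. The number of arms contributes a term $\sqrt{\log K/L}$ under dependence, a triple logarithm for independent bounded rewards, and nothing for independent Bernoulli rewards. The leading constants in the first two cases remain open. So does the ratio for dependent arms when the learner may drop arms and pays per pull.

## Appendix A: Proof of Lemma 2

For $0\le i<m$, put $a_i=I(X_{i+1};J,X_{1:i})$. By independence, $a_i=I(X_{i+1};J\mid X_{1:i})$. The chain rule therefore gives $\sum_ia_i\le H(J)$.

For $k\le i$, symmetry gives $I(X_{i+1};J,X_{1:k})=a_k$, and so

$$a_i-a_k=I(X_{i+1};X_{k+1:i}\mid J,X_{1:k})\ge0.$$

Thus $(a_i)$ is non-decreasing. All marginals of $W$ equal $Q$, so

$$\mathbb E\,\mathrm{KL}(W\|Q^n)=\sum_{i=k}^{k+n-1}(a_i-a_k)\le n(a_{k+n}-a_k).$$

Let $t=\lfloor m/(2n)\rfloor\ge m/(4n)$. Monotonicity gives $a_{tn}\le H(J)/(m-tn)\le2H(J)/m$. By telescoping, some $k\in\{0,n,\dots,(t-1)n\}$ satisfies

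$$a_{k+n}-a_k\le a_{tn}/t\le8nH(J)/m^2.\qquad∎$$

## Appendix B: Proof of Theorem 1

The first lemma is one direction of the duality in [12].

**Lemma 10:** For every law $Q$ and $a\ne1$ there is a law $Q'$ with $\mathbb E_{Q'}[x_1-x_a]\le0$ and $\mathrm{KL}(Q\|Q')\le G_{1,a}(Q)$. If $Q$ is supported on $\{0,1\}^K$, so is $Q'$.

*Proof:* Let $Y=x_1-x_a$ and $\psi(\lambda)=\mathbb E_Q[Y/(1+\lambda Y)]$. If $\psi(0)\le0$, take $Q'=Q$. If $\psi$ has a root $\lambda\in(0,1)$, take $dQ'=dQ/(1+\lambda Y)$, which has mass $1-\lambda\psi(\lambda)=1$.

Otherwise $\psi>0$ on $[0,1)$, and monotone convergence gives $Q(Y=-1)=0$ and $\psi(1)\ge0$. Use the same density with $\lambda=1$, and put the missing mass $\psi(1)$ on the $a$-th unit vector.

In the last two cases, $\mathbb E_{Q'}Y=0$ and $\mathrm{KL}(Q\|Q')=\mathbb E_Q\log(1+\lambda Y)$. ∎

The second lemma shows that discarding the pinned rounds does little harm.

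**Lemma 11:** Let $y_1,\dots,y_m\in[-1,1]$, $V=\sum_iy_i^2$ and $h_S(\lambda)=\sum_{i\in S}\log(1+\lambda y_i)$. Suppose $\sup_{[0,1]}h_{[m]}\le\ell$, where $\ell\ge1$. Then

$$\sum_iy_i\le2\ell+2\sqrt{\ell V}.\tag{4}$$

If $S\subseteq[m]$ is uniformly random with a fixed size at least $m/2$, then $\mathbb E\sup_{[0,1]}h_S\le25\ell$.

*Proof:* Assume $V>0$, the other case being trivial. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\sum_iy_i\le\ell/\lambda+\lambda V$ for $0<\lambda\le1/2$. Taking $\lambda=\min\{1/2,\sqrt{\ell/V}\}$ gives (4).

Let $\xi$ and $\zeta$ be the deviations of $\sum_Sy_i$ and $\sum_Sy_i^2$ from their expectations. Both have variance at most $V$. Using (4), $\lambda^2\le\lambda$ and $\log(1+x)\le x-x^2/4$ on $[-1,1]$, we get

$$h_S(\lambda)\le2\ell+\lambda Z-\frac{\lambda^2V}8\le2\ell+\frac{2Z^2}V,\qquad Z=2\sqrt{\ell V}+|\xi|+\frac{|\zeta|}4.$$

Finally, $\mathbb EZ^2\le(2\sqrt\ell+5/4)^2V\le11\ell V$. ∎

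*Proof of Theorem 1:* Set

$$n=\Big\lfloor\frac m{2+2500\,\ell/L+20\sqrt{\log K/L}}\Big\rfloor.$$

By (1), it suffices to show $\mathbb E_{P^n}\varphi\le0.88$. This is trivial for $n=0$, so assume $n\ge1$.

Let $J$ be the least $a\ne1$ with $mG_{1,a}(\hat P_m)\le\ell$, and let $J=1$ if there is none. Then $J$ is symmetric, $H(J)\le\log K$ and $\mathbb P(J=1)\le3/4$. Take $k$, $W$ and $Q$ from Lemma 2.

Let $\tilde P$ be the empirical law of $X_{k+1:m}$. By exchangeability, $Q=\mathbb E[\tilde P\mid J,X_{1:k}]$. The functional $G_{1,a}$ is convex, being a supremum of linear ones. Given the unordered sample, which determines $J$, the last $m-k$ rounds form a uniformly random subset. Jensen's inequality and Lemma 11 give

$$\mathbb E\big[G_{1,J}(Q);J\ne1\big]\le\mathbb E\big[G_{1,J}(\tilde P);J\ne1\big]\le\frac{25\ell}{m-k}\le\frac{50\ell}m.$$

On $\{J\ne1\}$, Lemma 10 with $a=J$ provides an alternative $Q'$. Since all marginals of $W$ equal $Q$,

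$$\mathrm{KL}(W\|Q'^n)=\mathrm{KL}(W\|Q^n)+n\,\mathrm{KL}(Q\|Q')\le\mathrm{KL}(W\|Q^n)+nG_{1,J}(Q).$$

Apply (2) on $\{J\ne1\}$, use $\varphi\le1$ on $\{J=1\}$, and average. The average of $W$ is $P^n$, so

$$\mathbb E_{P^n}\varphi\le\frac34+0.044+\frac2L\Big(\frac{8n^2\log K}{m^2}+\frac{50n\ell}m\Big)\le0.794+\frac2L\Big(\frac L{50}+\frac L{50}\Big)<0.88.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $P_a$ be the law of arm $a$, let $\sigma^2$ be the variance of arm 1, and put $t=\sqrt{\ell/m}$. Take $n\le m$.

*1) A competitive law for each arm.* By the Chebyshev and Markov inequalities, two bounds hold together with probability at least $7/8$. First, $\hat\mu_1\ge\mu_1-4t\sigma$. Second, the empirical mean of $(x_1-\mu_1)^2$ is at most $16\sigma^2$. If also $\Gamma_m\le\ell$, then (4) and Minkowski's inequality show that the empirical law $F$ of some arm $a\ne1$ satisfies

$$\int(\mu_1-x)\,dF\le2t^2+12t\sigma+2t\Big(\int(\mu_1-x)^2dF\Big)^{1/2}.\tag{5}$$

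Let $E_a$ be the event that the empirical law of arm $a$ satisfies (5), and let $q_a=\mathbb P(E_a)$. Then $\sum_{a\ne1}q_a\ge1/8$. From now on we use only arms with $q_a>0$.

Let $F_a$ be the law of one reward of arm $a$ given $E_a$. It is the conditional mean of the empirical law, so it satisfies (5) by Jensen's inequality. Superadditivity of relative entropy against a product law gives, as in [23],

$$m\,\mathrm{KL}(F_a\|P_a)\le\mathrm{KL}\big(P_a^m(\cdot\mid E_a)\,\|\,P_a^m\big)=\log(1/q_a).\tag{6}$$

*2) A nearby product alternative.* Let $P^{(a)}$ be $P$ with arm $a$ replaced by $F_a$. Let $F_a$ have mean $\mu_1-g$ and variance $\tau^2$. Then

$$g\le16t^2+24t(\sigma+\tau).$$

This is trivial if $g\le0$ or $t>1/4$. Otherwise it follows from (5), whose square root is at most $g+\tau$.

Reweight arm 1 by the density $1-\lambda(x-\mu_1)$, with $\lambda=\min\{1/2,24t/\sigma\}$. This lowers its mean by $\lambda\sigma^2\ge24t\sigma-288t^2$. The relative entropy from the old law to the new is at most $\lambda^2\sigma^2\le576t^2$. Raise the mean of $F_a$ in the same way. The remaining gap is at most $592t^2$.

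Now mix a point mass at $0$ into arm 1 and a point mass at $1$ into arm $a$, each with weight $\eta$, where $\eta/(1-\eta)=592t^2$. This closes the gap, and adds at most $-\log(1-\eta)\le592t^2$ to each relative entropy. The result is a product alternative $Q$ with $\mathrm{KL}(P^{(a)}\|Q)\le Ct^2$. By (2),

$$\mathbb E_{(P^{(a)})^n}\varphi\le0.044+\frac{Cn\ell}{mL}.\tag{7}$$

*3) Hiding the modified arm.* Put $w_a=q_a/\sum_bq_b\le8q_a$ and $Z_a=dF_a^n/dP_a^n$. Under $P^n$, the $Z_a$ are independent with mean one. With $f(z)=z\log z-z+1$, (6) gives

$$\mathbb Ef(Z_a)\le(n/m)\log(8/w_a).$$

Let $\chi(x)=\min\{x^2,|x|\}$. We claim that for $w\in(0,1]$ and $z\ge0$,

$$\chi\big(w(z-1)\big)\log(8/w)\le Cwf(z).$$

For $z\le2$, use $f(z)\ge(z-1)^2/4$ and $w\log(8/w)\le C$. For $y=z-1\ge1$, the left side is

$$wy\min\{wy,1\}\log(8/w)\le wy(1+\log8y)\le Cwf(z).$$

So the variables $\xi_a=w_a(Z_a-1)$ satisfy $S:=\sum_a\mathbb E\chi(\xi_a)\le Cn/m$. Split each $\xi_a$ at $|\xi_a|=1$ and centre both parts. This gives

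$$\mathbb E\Big|\sum_a\xi_a\Big|\le\sqrt S+2S\le C\sqrt{n/m}.$$

The left side bounds the total variation between $P^n$ and $\sum_aw_a(P^{(a)})^n$. With (7), we obtain $\mathbb E_{P^n}\varphi\le1/2$ for $n=\lfloor cm/(1+\ell/L)\rfloor$ and $c$ small. Apply (1). ∎

## Appendix D: Proof of Theorem 4

We use the following standard facts here and in Appendix F.

- **(F1)** $\sqrt{D^*}$ is a metric [24], and $D^*$ increases as its arguments move apart.
- **(F2)** $(x-y)^2\le D^*(x,y)\le\min\{2|x-y|,d(x,y)\}$. These bounds follow from Pinsker's inequality, from $\mathrm{KL}\le\chi^2$, and from $D^*(x,y)=\min_z[d(x,z)+d(y,z)]$.
- **(F3)** $d(x,z)\ge d(x,y)+d(y,z)$ if $y$ lies between $x$ and $z$.

Write $u=u^*$ and $T=T^*$, so that $T\ge L/2$. We may assume that $L$ is large. We show that for integers $n=(1-\varepsilon)T$ with $0<\varepsilon\le1/2$,

$$\mathbb P(N\le n)\le\delta+\frac C{\varepsilon^2L}.\tag{8}$$

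Cap (8) at one and sum it over $T/2\le n<T$, using monotonicity for $n<T/2$. This gives $\sum_{0\le n<T}\mathbb P(N\le n)\le CT/\sqrt L$, which proves the theorem.

To prove (8), we may assume that $\varepsilon^2L$ is large. Let $x=\varepsilon^2L/16$, and let $v$ be the least point of $[\mu_2,u]$ with $nd(u,v)\le x$. By (F1) and (F2),

$$\sqrt{nD^*(\mu_1,v)}\le\sqrt{(1-\varepsilon)L}+\sqrt x\le(1-\varepsilon/4)\sqrt L.\tag{9}$$

Put $y=(\mu_1+v)/2$, and let $\pi_\theta$ be the law of $n$ Bernoulli$(\theta)$ rewards. For $\theta\in\{\mu_1,v\}$, define the set of strings

$$B_\theta=\{\log(\pi_\theta/\pi_y)\le nd(\theta,y)+\varepsilon L/16\}.$$

The one-round likelihood ratios are at most $2$, and $z\log^2z\le C(z\log z-z+1)$ on $[0,2]$. Hence $\log(\pi_\theta/\pi_y)$ has variance at most $Cnd(\theta,y)\le CL$ under $\pi_\theta$. Chebyshev's inequality gives $\pi_\theta(B_\theta^c)\le C/(\varepsilon^2L)\le1/8$.

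Let $Q_a$ be the alternative in which arms 1 and $a$ are both moved to $y$. For probability weights $w_a$ on $a\ge2$, put $M=\sum_aw_aQ_a^n$. Let $\omega_a$ be the reward string of arm $a$, and define

$$U=\sum_{a\ge2}w_a\frac{\pi_v(\omega_a)}{\pi_{\mu_a}(\omega_a)}\mathbf 1\{\omega_a\in B_v\}.$$

By (9), $dM/dP^n\ge\delta e^{\varepsilon L/8}U$ whenever $\omega_1\in B_{\mu_1}$. Since $\mathbb E_M\varphi\le\delta$,

$$\mathbb E_{P^n}\varphi\le16e^{-\varepsilon L/8}+\pi_{\mu_1}(B_{\mu_1}^c)+\mathbb P(U<1/16).$$

It remains to choose weights that make the last term at most $C/(\varepsilon^2L)$. If $v=\mu_2$, the choice $w_2=1$ does so.

Otherwise $nd(u,v)=x$, and (F3) and (3) give

$$\Sigma:=\sum_{a\ge2}e^{-nd(v,\mu_a)}\ge e^x\sum_{a\ge2}e^{-nd(u,\mu_a)}\ge e^x.$$

Take $w_a=e^{-nd(v,\mu_a)}/\Sigma$, and let $U'\le U$ retain only the terms with $\hat\mu_a\le v$. The terms of $U'$ are independent and lie in $[0,1/\Sigma]$.

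A Binomial$(n,p)$ variable with $np>1$ is at least its mean with probability above $1/4$ [25]. We apply this to the number of zeros, noting that $n(1-v)\ge L/4>1$ by (F2). It follows that

$$\mathbb EU'=\pi_v(B_v\cap\{\hat\mu\le v\})\ge1/8,\qquad\operatorname{Var}U'\le e^{-x}.$$

Therefore $\mathbb P(U<1/16)\le256e^{-x}$, and (8) follows. ∎

## Appendix E: Proof of Theorem 6

*Correctness.* Suppose that the candidate in epoch $r$ is $b\ne1$. On the second block, let $h(\lambda)=\sum_i\log(1+\lambda(X_{i,b}-X_{i,1}))$. Then $\mathbb Ee^{h(\lambda)}\le1$ for every $\lambda\in[0,1]$.

Stopping requires $h(\lambda^*)>\ell_r$ for some $\lambda^*$. Since $h(\lambda)\le2^r\lambda$, this forces $\lambda^*>2^{-r}$. As $h$ is concave and $h(0)=0$, some $\lambda\in\{1,\frac12,\dots,2^{-r}\}$ then has $h(\lambda)>\ell_r/2$. This has probability at most $(r+1)e^{-\ell_r/2}=\delta/(r(r+1))$. These bounds sum to $\delta$.

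*Round complexity.* Call $r$ *bad* if $\mathbb P(\Gamma_{2^r}\le\ell_r)\ge1/4$. Write $\Delta=\Delta(P)$. By Hoeffding's inequality, with probability at least $1-Ke^{-m\Delta^2/8}$, all empirical gaps after $m$ rounds are at least $\Delta/2$. On that event, the choice $\lambda=\Delta/4$ gives $\Gamma_m\ge m\Delta^2/16$. So every bad $r$ satisfies

$$2^r\Delta^2\le\max\{8\log4K,\ 16\ell_r\}.$$

Since $\ell_r\le2L+6\log(r+1)$, this implies $r\le C\log((L+\log K)/\Delta)$, and hence

$$\ell_r\le C(L+\gamma+\gamma_K).\tag{10}$$

Let $r_0$ be the last bad epoch, or $0$ if there is none. In any later epoch, with probability at least $9/16$, the statistic $\Gamma$ exceeds $\ell_r$ on both blocks. Arm 1 is then selected and accepted. Therefore

$$\mathbb E_P[N]\le2^{r_0+2}+\sum_{j\ge0}2^{r_0+2+j}(7/16)^j=36\cdot2^{r_0}.$$

If $r_0=0$, use $\mathrm{OPT}\ge1$. Otherwise apply Theorem 1 or Theorem 3 with $m=2^{r_0}$ and $\ell=\ell_{r_0}$, and use (10). In the dependent case, also note that $\gamma_K/L\le C\sqrt{\log K/L}$. ∎

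## Appendix F: Proof of Theorem 7

Proposition 5 and a union bound over $k$ show that the mistake probability is at most $\delta$. We bound $\mathbb E[N]$ in four steps, writing $T=T^*$ and $\Delta=\Delta(P)$.

*1) The $p$-value.* Let $x=A/n>x'=B/n$, $y=(x+x')/2$ and $\Lambda=nD^*(x,x')$. We claim that

$$p_n\le C\sqrt{1+\Lambda}\,e^{-\Lambda}.\tag{11}$$

Let $b_\theta$ be the Binomial$(n,\theta)$ mass function. Then

$$\frac{p_n}2=\frac{\sum_{j\ge0}b_y(A+j)\,b_y(B-j)}{\mathbb P(\mathrm{Bin}(2n,y)=A+B)}.$$

By monotonicity of likelihood ratios, each term is at most $e^{-\Lambda}b_x(A+j)b_{x'}(B-j)$. Put $s=x(1-x)+x'(1-x')$. By Stirling's bounds on the largest binomial mass, the numerator is at most $Ce^{-\Lambda}/\sqrt{1+ns}$. The denominator is at least $c/\sqrt{2ny(1-y)}$. Finally, $2ny(1-y)=ns+n(x-x')^2/2\le ns+\Lambda$, which proves (11).

*2) A level above the suboptimal arms.* With $f$ as in Appendix C,

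$$f(1+z)=z^2I(z),\qquad I(z)=\int_0^1\frac{1-s}{1+sz}\,ds.$$

Let $0<t\le1/2$. For $z\ge0$ we have $I((1-t)z)\ge I(z)$. For $-1\le z<0$ we have $I(z)\ge1/2$ and

$$I(z)-I((1-t)z)\le\int_0^1\frac{t\,ds}{1-s(1-t)}\le C\sqrt t.$$

So $f(1+(1-t)z)\ge(1-C\sqrt t)f(1+z)$. As $d$ is the divergence generated by $f$,

$$d\big((1-t)\mu_1+t\mu_a,\mu_a\big)\ge(1-C\sqrt t)\,d(\mu_1,\mu_a).$$

Choose $t=c/L$ so that this factor is at least $(1+L^{-1/2})^{-1}$. Set $w=\min\{u^*,\mu_1-t\Delta\}\ge\mu_2$, and note that $\mu_1-t\Delta\ge(1-t)\mu_1+t\mu_a$. By (3),

$$\sum_{a\ge2}e^{-nd(w,\mu_a)}\le1\quad\text{for }n\ge T':=(1+L^{-1/2})T.\tag{12}$$

By (F1) and (F2), $D':=D^*(\mu_1,w)\ge\max\{L/T,\ t^2\Delta^2\}$.

*3) The statistic at one round.* Let $n\ge T'$ and $z=nD'$, and let $x\ge0$ satisfy $2\sqrt x<\sqrt z$. Put $p=\min\{\hat\mu_1,\mu_1\}$ and $q=\max\{w,\hat\mu_2,\dots,\hat\mu_K\}$.

Chernoff's bound gives $\mathbb P(nd(p,\mu_1)>x)\le e^{-x}$. With (F3) and (12), it also gives

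$$\mathbb P(nd(q,w)>x)\le\sum_{a\ge2}e^{-x-nd(w,\mu_a)}\le e^{-x}.$$

Outside these two events, the intervals $[w,q]$ and $[p,\mu_1]$ have diameter at most $\sqrt x$ in the metric $\sqrt{nD^*}$. The points $w$ and $\mu_1$ are at distance $\sqrt z$, so the intervals are disjoint. Thus, with probability at least $1-2e^{-x}$, arm 1 leads and $\sqrt\Lambda\ge\sqrt z-2\sqrt x$.

*4) Summation.* At $n=n_k$ we have $k\le1+2L\log(z/D')$. For $z\ge L$, the bound $D'\ge t^2\Delta^2$ gives $\log(k+1)\le C(\gamma+\log z)$. By (11), for a large constant $C_1$, the rule stops whenever

$$\Lambda\ge\beta(z):=L+C_1(\gamma+\log z).$$

Let $z_0=L+C_2(\gamma+\log L)$. For $C_2$ large, $\beta(z_0)\le z_0$ and $(\sqrt\beta)'(z)\le1/(4\sqrt z)$ for $z\ge z_0$. On that range, $\sqrt z-\sqrt{\beta(z)}\ge(\sqrt z-\sqrt{z_0})/2$.

For real $n\ge1$, the interval $[n,(1+1/L)n+1]$ contains some $n_k$. Apply step 3 at that round with $2\sqrt x=\sqrt z-\sqrt{\beta(z)}$. For $n\ge\bar n:=\max\{T',z_0/D'\}$, this gives

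$$\mathbb P\big(N>(1+1/L)n+1\big)\le2\exp\Big(-\tfrac1{16}\big(\sqrt{nD'}-\sqrt{z_0}\big)^2\Big).$$

Integrating, $\mathbb E[N]\le1+(1+1/L)(\bar n+C\sqrt{z_0}/D')$. The theorem follows from $1/D'\le T/L$ and $T\ge L/2$. ∎

## Appendix G: Proof of Theorem 8

We first convert a test into a rule tailored to one instance, by the usual repetition device (see, e.g., [6]).

**Lemma 12:** Let $P\in\mathcal C$ have best arm $b$. Suppose that for each $\eta\le\delta$ there is a test using at most $B\log(1/\eta)/L$ rounds that accepts

- with probability at least $1/2$ under $P$, and
- with probability at most $\eta$ under each instance of $\mathcal D$ whose best arm is not $b$.

Then $\mathrm{OPT}_{\mathcal C}(P,\delta)\le CB$.

*Proof:* Run the tests on fresh rounds with $\eta_i=\delta2^{-i-1}$, $i\ge1$, and return $b$ at the first acceptance. Run U-SPLIT at level $\delta/2$ on the same data, and use its answer if it stops first. This rule is $\delta$-PAC on $\mathcal D$. Under $P$, test $i$ is reached with probability at most $2^{1-i}$ and takes at most $(i+1)B$ rounds. ∎

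Suppose $P$ has at most $s$ support points. Any instance with a different best arm is at total variation distance at least $\Delta(P)/2$ from $P$. Merging all points outside the support into one symbol preserves this distance. By [26, Theorem 2], identity to a given law on $s+1$ points can be tested at distance $\varepsilon$, with both error probabilities at most $\eta$, from $C\varepsilon^{-2}(\sqrt{s\log(1/\eta)}+\log(1/\eta))$ samples. Lemma 12 therefore gives

$$\mathrm{OPT}_{\mathcal C}(P,\delta)\le C\big(\sqrt{sL}+L\big)/\Delta(P)^2.\tag{13}$$

*Proof of (a):* As $R_{\mathcal C}\ge1$, we may assume $\log K\ge L$. Let $s=\lceil8\log K\rceil$. A Hamming ball of radius $s/4$ covers at most a fraction $e^{-s/8}\le1/K$ of $\{0,1\}^s$. So we can greedily choose words $v^1,\dots,v^K$ at pairwise distance at least $s/4$.

Given a pair $(i,z)\in[s]\times\{0,1\}$, let arm $a$ pay $\mathbf 1\{v^a_i=z\}$. Under $P_b$, the index $i$ is uniform and $z=v^b_i$. Then arm $b$ has mean $1$ and every other arm has mean at most $3/4$. By (13),

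$$\mathrm{OPT}_{\mathcal C}(P_b,\delta)\le C\sqrt{L\log K}.$$

Let $P_0$ be the reward law when $(i,z)$ is uniform. Then $P_b\le2P_0$ as measures, so every rule satisfies

$$\sum_b\mathbb P_{P_b}(N\le n,\ \hat a=b)\le2^n.$$

For $n=\lfloor\log_2(K/2)\rfloor$, some term is at most $1/2$. For that $b$, a $\delta$-PAC rule has $\mathbb E_{P_b}[N]\ge0.49(n+1)\ge c\log K$. Dividing proves (a). ∎

For the other parts we use the disjoint-events argument of [5], [27].

**Lemma 13:** For $0\le\varepsilon\le1/4$, let $P_\varepsilon$ be product laws that differ only in arm 1, which is Bernoulli$(1/2+\varepsilon)$. Let $0<\varepsilon_0\le1/4$ and $A\ge1$. Suppose a rule satisfies

$$\mathbb P_0(N\le\varepsilon_0^{-2},\ \hat a=1)\le0.04.\tag{14}$$

Suppose also that $\mathbb P_\varepsilon(\hat a\ne1)\le\delta$ and $\mathbb E_\varepsilon[N]\le A/\varepsilon^2$ for all $\varepsilon\in[\varepsilon_0,1/4]$. Then $A\ge c\,\gamma(\varepsilon_0)$.

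*Proof:* We have $\mathrm{KL}(P_\varepsilon\|P_0)\le4\varepsilon^2$. By Pinsker's inequality and (14),

$$\mathbb P_\varepsilon\big(N\le1/(50\varepsilon^2)\big)\le0.04+0.2+\delta\le1/4.$$

With Markov's inequality, the event $E_\varepsilon=\{1/(50\varepsilon^2)<N\le4A/\varepsilon^2\}$ has $\mathbb P_\varepsilon(E_\varepsilon)\ge1/2$. Data processing then gives $\frac12\log(1/\mathbb P_0(E_\varepsilon))\le16A+\log2$. That is, $\mathbb P_0(E_\varepsilon)\ge e^{-32A}/4$.

The events for $\varepsilon=\frac14(200A)^{-j/2}$, $j\ge0$, are disjoint. So at most $4e^{32A}$ of these values are at least $\varepsilon_0$. Hence $\log(1/(4\varepsilon_0))\le2e^{32A}\log(200A)$, which proves the claim. ∎

*Proof of (b) and (c):* We apply Lemma 13 to two families.

For (b), let arm 2 be Bernoulli$(1/2)$, let any further arms be Bernoulli$(1/(20K))$, and take $\varepsilon_0=\Delta$. For $\varepsilon\ge\varepsilon_0$, these instances belong to all four models and have gap $\varepsilon$. Condition (14) holds because $P_0$ is an alternative.

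For (c), we may assume that $K$ is large. Let arms $2,\dots,K$ be uniform on $\{0,1/2\}$, and take $\varepsilon_0=(\log K)^{-1/2}$. These instances lie in $\mathcal I$ and have gap at least $1/4$. Replacing arm $a$ of $P_0$ by the constant $1/2$ gives an alternative $Q_a$. For $n=\lfloor\log K\rfloor$, the ratios $dQ_a^n/dP_0^n$ are independent under $P_0^n$, with mean one and variance below $2^n\le K^{0.7}$. Their average has variance at most $K^{0.7}/(K-1)$. For large $K$, the uniform mixture of the $Q_a^n$ is therefore within total variation $0.03$ of $P_0^n$, and (14) follows.

In both families, consider the test that accepts if $\hat\mu_1-\hat\mu_a\ge\varepsilon/2$ for all $a\ne1$ after $\lceil C\varepsilon^{-2}\log(1/\eta)\rceil$ rounds. It meets the conditions of Lemma 12 by Hoeffding's inequality. For (b) we also use that, by Markov's inequality, arms $3,\dots,K$ all have empirical mean at most $1/2$ with probability at least $0.9$. Thus $\mathrm{OPT}_{\mathcal C}(P_\varepsilon,\delta)\le CL/\varepsilon^2$.

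A rule with competitive ratio $\rho$ therefore satisfies Lemma 13 with $A=C\rho L$. Hence $\rho\ge c\,\gamma(\varepsilon_0)/L$. This is (b) for the first family. For the second, $\gamma(\varepsilon_0)\ge c\,\gamma_K$, which gives (c). ∎

**Remark 14 (Relabelling):** In (a), replace each reward $x$ of arm $a$ by $0.9x+a/(10K)$. The gap stays at least $1/8$, and the lower bound $c\log K$ is unchanged. One round now reveals any relabelling of the arms, after which the rule of Lemma 12 can be run for the relabelled instance. So the benchmark averaged over relabellings is also $O(\sqrt{L\log K})$.

**Remark 15 (Empirically best answers):** Let $s\ge L$ be even, and let arm 1 be Bernoulli$(3/4)$. Independently draw $i$ uniformly from $[s]$. For each subset $S\subset[s]$ of size $s/2$, include an arm paying $\mathbf 1\{i\in S\}$. Then $\log K\asymp s$, and (13) gives $\mathrm{OPT}_{\mathcal D}\le C\sqrt{sL}$.

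Through round $s/2$, some subset arm has paid $1$ every time. With probability $1/4$, arm 1 pays $0$ in the first round. So a $\delta$-PAC rule that always returns an empirically best arm has $\mathbb P(N>s/2)\ge0.24$, and loses a factor $c\sqrt{\log K/L}$.
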